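\documentclass{elsarticle}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\nl}{\mathrm{nl}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{Short cycles determine the local flatness of linearly controllable\\ switching and parameter-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a nonlinear discrete-time system has a flat output if it is driven by a constrained switching signal or, more generally, by a parameter whose admissible sequences form a compact shift-invariant set. Flatness is meant near a common equilibrium. The maps involved are smooth in the signals and continuous in the parameter, and they read a finite window of past and future values, with no access to a clock.\\
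Our first result is a local-global principle. If the linearization is controllable in $T$ steps along every admissible sequence, then the system is flat if and only if it is flat near each periodic orbit of parameter sequences of period less than $T$. For a switching system, this leaves finitely many periodic systems to examine.\\
Our second result shows that these periods are true obstructions. A generic smooth switching system with $n$ states and $m$ inputs is flat if and only if no admissible switching sequence has period less than $n/m$. The negative half holds even when discontinuous flat outputs are allowed.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A control system is \emph{flat} if its trajectories are freely parametrized by some output \cite{FLMR}. In discrete time, this means that the output can follow any sequence, and that a left inverter with finite memory recovers the state and the input from it. We study this property for systems
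\begin{equation}
\Sigma:\qquad x_{t+1}=f_t(x_t,u_t),\qquad x_t\in\R^n,\quad u_t\in\R^m,\qquad f_t(0,0)=0,
\label{eq:sys}
\end{equation}
where $n,m\geq1$ and the map $f_t$ is selected by an external sequence $\rho=(\rho_t)_{t\in\Z}$.

The values $\rho_t$ lie in a compact metric space $P$. The admissible sequences form a nonempty closed set $X\subset P^\Z$ with $SX=X$, where $(S\rho)_t=\rho_{t+1}$. For a \emph{constrained switching system}, $P=\{1,\ldots,N\}$ is the set of modes and $X$ consists of the label sequences of the bi-infinite paths of an automaton. For a \emph{parameter-varying system}, $P$ is typically a box and $X$ is defined by rate bounds.

Philippe, Millerioux and Jungers \cite{PMJ} gave a polynomial time test for the dead-beat stability of linear constrained switching systems. They applied it to a left inverter, and named the characterization of flatness as a further goal. For linear systems, dead-beat stability does lead to tests of whether a \emph{given} output is flat \cite{PaMi,MiJu}. We consider the question of whether a flat output \emph{exists}.

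For linear systems with coefficients in a field, existence is a matter of controllability \cite{Fliess}, but the resulting formulas have denominators that may vanish on admissible sequences. Over rings of coefficients, the problem is to decide whether a stably free module is free (see \cite{QuRo} for continuous time). For nonlinear time-invariant systems, there are tests when only forward shifts \cite{KDS} or only backward shifts \cite{SKS} are used. With shifts in both directions \cite{GuMi,DKS}, flatness of the linearization is a necessary condition \cite{KDGS}. We know of no earlier necessary and sufficient condition for nonlinear switching systems.

We use shifts in both directions. A map $g(\rho,z)$, with $\rho\in X$ and $z\in\R^k$, is \emph{local} if it depends on finitely many coordinates of $\rho$, is $C^\infty$ in $z$, and is jointly continuous together with all its $z$-derivatives. We write $g_t=g(S^t\rho,\cdot)$, and we assume that $f$ in \eqref{eq:sys} is local. A \emph{sliding map} with window $r\geq1$ acts on signals by
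$$G(z)_t=g_t(z_{t-r},\ldots,z_{t+r}),$$
where $g$ is local and $g(\rho,0)=0$. It need only be defined for \emph{small} signals, meaning that $\sup_t\|z_t\|$ is below a positive threshold independent of $\rho$. A signal $w=(x,u)$ is a \emph{trajectory on} $[a,b]$ if \eqref{eq:sys} holds for $a\leq t<b$.

\begin{definition}[Flatness]
\label{def:flat}
The system $\Sigma$ is \emph{flat on} $W\subset X$ if there are sliding maps $h:w\mapsto y$ and $F:y\mapsto w$, with $y_t\in\R^m$ and some window $r$, such that for all $\rho\in W$:
\begin{itemize}
\item[(F1)] for every small $y$, the signal $F(y)$ satisfies \eqref{eq:sys} at $t=0$, and $h(F(y))_0=y_0$;
\item[(F2)] for every small trajectory $w$ on $[-2r,2r]$, we have $F(h(w))_0=w_0$.
\end{itemize}
It is \emph{flat near} a set if it is flat on a neighborhood of that set. It is \emph{flat} if it is flat on $X$.
\end{definition}

The same identities then hold at every time $t$ with $S^t\rho\in W$. As in \cite{PaMi,MiJu}, the maps see time only through a window of $\rho$. An inverter can therefore be started at any moment without sharing a clock with the plant. Explicitly time-dependent flat outputs, as in \cite{Crane}, are discussed in Remark \ref{rem:clock}.

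\begin{definition}[Linear controllability]
Let $x_{t+1}=A_tx_t+B_tu_t$ be the linearization of $\Sigma$ at the origin. The system is \emph{submersive} if $[A_0\ B_0]$ has rank $n$ for all $\rho\in X$. It is \emph{$T$-controllable} if
$$R_T(\rho)=[\,A_{T-1}\cdots A_1B_0,\ \ldots,\ A_{T-1}B_{T-2},\ B_{T-1}\,]$$
has rank $n$ for all $\rho\in X$. This implies submersivity.
\end{definition}

Flatness depends on the constraints in a way that the linearization does not reveal.

\begin{example}
\label{ex:main}
The system
\begin{equation}
x^{(1)}_{t+1}=x^{(2)}_t+\mu_t\,x^{(1)}_tu_t,\qquad x^{(2)}_{t+1}=u_t
\label{eq:ex}
\end{equation}
is $2$-controllable for any coefficient $\mu_t$. If $\mu_t$ switches between finitely many values, the system is flat exactly when no nonzero value can be held forever. If instead $\mu_t=\rho_t-\rho_{t-1}$, every frozen system is linear. The system is then flat when $\rho_t$ ranges over a finite set. It is not flat when $\rho_t$ ranges over $[0,1]$, however small the positive rate bound. These claims are proved in Subsection \ref{sub:example}.
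\end{example}

Our main result, Theorem \ref{thm:main}, locates all obstructions to flatness. For a $T$-controllable system, it suffices to find a flat output near each periodic orbit of period less than $T$. These outputs may be unrelated, and the orbits may form a continuum. Nothing more is required of the other sequences, including those that travel between such orbits. Theorem \ref{thm:generic} then settles the generic case for switching systems: flatness holds exactly when the shortest admissible period is at least $n/m$.

Several ideas come from other fields. Multiplying the delay operator by a scalar function, one neighborhood at a time, is modeled on Quillen's patching theorem for projective modules \cite{Quillen} (see \cite{AFL} for skew polynomial rings). Treating short periodic orbits apart, and working on disjoint blocks elsewhere, follows Krieger's marker method \cite{Krieger}. Deforming a map into its linear part by rescaling is the classical Alexander trick. The main difficulty is to let the scale vary in time without losing finite memory, which is done in Lemma \ref{lem:cutoff} and Proposition \ref{prop:lin}. Ramsey theory was used against finite-window algorithms by Naor and Stockmeyer \cite{NaSt}. Generic non-flatness in continuous time goes back to Rouchon \cite{Rouchon}.

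Section \ref{sec:main} states and proves the local-global principle. Section \ref{sec:generic} treats generic switching systems and returns to Example \ref{ex:main}.

\subsection*{Notations}
Time intervals are sets of integers. A set $Y\subset X$ is \emph{invariant} if $SY=Y$. For a map $g$ that vanishes at the origin, $g^\nl$ is $g$ minus its linear part. The system is \emph{linear at} $\rho$ if $f^\nl(\rho,\cdot)=0$. A \emph{weight} is a local function $X\to[0,1]$. Given a compact set and a neighborhood of it, there is a weight equal to $1$ near the set and to $0$ outside the neighborhood. Since $X$ is compact, the implicit and inverse function theorems, applied to local maps, give local maps on a ball independent of $\rho$.

\section{A local-global principle for flatness}
\label{sec:main}

\begin{theorem}
\label{thm:main}
A submersive flat system is $T$-controllable for some $T$. A $T$-controllable system is flat if and only if it is flat near every periodic orbit in $X$ of period less than $T$.
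\end{theorem}

The first assertion is the usual linearization argument (compare \cite{KDGS}). The second has the following consequences.

\begin{corollary}
\label{cor:main}
Let $\Sigma$ be $T$-controllable.
\begin{itemize}
\item[(a)] If $P$ is finite, then $\Sigma$ is flat if and only if its restriction to each of the finitely many periodic orbits of period less than $T$ is flat.
\item[(b)] If $X$ has no sequence of period less than $T$, then $\Sigma$ is flat.
\item[(c)] If $\Sigma$ is linear, then it is flat, with linear maps $h$ and $F$.
\end{itemize}
\end{corollary}

\begin{remark}
\label{rem:clock}
Adding a clock modulo $T$ to the parameter removes all periods less than $T$, so that (b) applies. The short cycles are thus the only places where a clock cannot be dispensed with.
\end{remark}

The proof transforms $\Sigma$ in two stages. We first make it linear near the short periodic orbits. We then multiply the state by weights until the dynamics no longer depend on it.

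\subsection{Equivalent systems}

Two systems over $X$ are \emph{equivalent} if there are sliding maps $G,G'$ that, for every $\rho$, send the small trajectories on $\Z$ of each system to trajectories of the other, and are mutually inverse on small trajectories. This relation is transitive.

\begin{lemma}
\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] If $(h,F)$ satisfies (F1) and (F2) on $W$, then its linear part $(H,\Phi)$ satisfies them on $W$ for the linearization.
\item[(b)] For a $T$-controllable system, every sufficiently small trajectory on a finite interval extends to a trajectory on $\Z$ that is as small as we wish.
\item[(c)] If two $T$-controllable systems are equivalent and one is flat near a compact invariant set $Y$, then so is the other.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), parametrize the trajectories on $[-2r,2r]$ by their initial state and inputs, and differentiate (F1) and (F2) at zero. For (b), the implicit function theorem gives small inputs that steer $0$ to any small state, and any small state to $0$, in $T$ steps.

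For (c), use $h\circ G'$ and $G\circ F$. The required identities involve (F1) and (F2) at boundedly many times, and these hold on a smaller neighborhood of $Y$ because $Y$ is invariant. By (b), the identities satisfied by $G$ and $G'$ also apply to finite trajectories, away from the endpoints.
\end{proof}

\subsection{Making the system linear where it is flat}

If $s_t>0$, replacing $w_t$ by $s_tw_t$ turns $f_t$ into $s_{t+1}^{-1}f_t(s_t\,\cdot)$. This is close to the linearization when $s$ is small and nearly constant. Next to the zeros of $s$, however, the ratios $s_t/s_{t+1}$ are unbounded, and the rescaled system must be switched off by a factor $\theta_t$. An ordinary cut-off could stay at the value $1/2$ forever, and the inverter could then lose its finite memory. The next lemma prevents this with an oscillating threshold.

\begin{lemma}
\label{lem:cutoff}
For every integer $q\geq1$ there are an integer $\Lambda\geq q$ and a shift-invariant rule that assigns to each $\lambda\in[0,1]^\Z$ two sequences $s,\theta\in[0,1]^\Z$, with the following properties.
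\begin{itemize}
\item[(a)] The pair $(s_t,\theta_t)$ depends only on $\lambda_{t-\Lambda},\ldots,\lambda_{t+\Lambda}$. It equals $(1,1)$ if all these values are $1$, and $(0,0)$ if they are all $0$.
\item[(b)] As functions of $\lambda$, $s_t$ is continuous, and $\theta_t$ is continuous wherever $s_t>0$.
\item[(c)] If $\theta_t>0$ and $|j-t|\leq q$, then $s_j>0$ and $|1/s_j-1/s_t|\leq700$.
\item[(d)] Any $\Lambda$ consecutive times contain a \emph{run}, that is, $q$ consecutive times on which $\theta\equiv0$ or $\theta\equiv1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L=2100q$ and $\Lambda=16L$. Put $s_t=\max_{|j|\leq2L}\lambda_{t+j}$ and $\ell_t=1/s_t\in[1,\infty]$. Fix a continuous $\beta:\R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[5,\infty)$. If $\ell$ is infinite somewhere in $[t-L,t+L]$, set $\theta_t=0$. Otherwise set
$$z_t=\frac1{100}\sum_{j=-L}^{L-1}|\ell_{t+j+1}-\ell_{t+j}|,\qquad
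\varphi_t=\frac1L\sum_{j=-L}^{L-1}\ell_{t+j},\qquad
\theta_t=\beta(z_t+2\cos\varphi_t).$$
Then $z_t\leq2$ implies $\theta_t=1$, and $z_t\geq7$ implies $\theta_t=0$. This gives (a) and (c). It also gives (b), because $z_t\to\infty$ when $\ell_t$ stays bounded and another value in the window tends to infinity.

We now prove (d) for an interval $I$ of $\Lambda$ times. If $s$ is constant on $4L+1$ consecutive times of $I$, the central ones contain a run. Assume that this does not happen.

If $s_t>s_{t-1}$, then $s_t=\lambda_{t+2L}$, so $s\geq s_t$ on $[t,t+4L]$. Hence, whenever a strict increase is followed by a strict decrease, $s$ is constant on $4L+1$ consecutive times between them. On $I$, the sequence $s$ is therefore first nonincreasing and then nondecreasing. So it is monotone on $8L$ consecutive times, and it vanishes on at most $4L$ of them. After a translation, $\ell$ is finite and monotone on $[-L,2L]\subset I$.

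If $\ell$ varies by at least $700$ on one of $[-L,0]$, $[0,L]$, $[L,2L]$, then $\theta\equiv0$ on that interval. Otherwise,
$$z_t<21\quad(0\leq t\leq L),\qquad \sum_{t=0}^{L-1}|z_{t+1}-z_t|<14.$$
So $z$ varies by at most $1$ on some interval $J\subset[0,L]$ of length $L/14=150q$. If $z\leq2$ on $J$, then $\theta\equiv1$ there. If not, then $z\geq1$ on $J$. Since $\ell$ is monotone, so is $\varphi$ on $J$, and
$$|\varphi_{t+1}-\varphi_t|=\frac{|\ell_{t+L}-\ell_{t-L}|}{L}=\frac{z_t}{21q}\in\Big[\frac1{21q},\frac1q\Big].$$
During the first $140q$ steps of $J$, the phase $\varphi$ moves by more than $2\pi$. Thus $J$ contains $q$ consecutive times at which $\varphi$ is within $1$ of $\pi$ modulo $2\pi$, and $q$ consecutive times at which it is within $1$ of $0$ modulo $2\pi$. We have $2\cos\varphi\leq-1$ at the former and $2\cos\varphi\geq1$ at the latter. If $z\leq5$ on $J$, then $\theta=1$ at the former. Otherwise $z\geq4$ on $J$, and $\theta=0$ at the latter.
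\end{proof}

\begin{proposition}
\label{prop:lin}
Let $\Sigma$ be $T$-controllable and flat near a compact invariant set $Y$. Then $\Sigma$ is equivalent to a $T$-controllable system $\tilde\Sigma$ that is linear on a neighborhood of $Y$, and also at every $\rho$ at which $\Sigma$ is linear.
\end{proposition}

\begin{proof}
Let $(h,F)$, with window $r$ and linear part $(H,\Phi)$, satisfy (F1) and (F2) on a compact neighborhood $W$ of $Y$. Apply Lemma \ref{lem:cutoff} with $q=6r+1$ to the sequence $\lambda_t=\lambda(S^t\rho)$, where $\lambda$ is a weight to be chosen at the end.

\emph{The deformed system.} In the formulas below, a term with the factor $\theta_t$ is zero when $\theta_t=0$. Define
$$\kappa_t=1-\theta_t+\theta_t\frac{s_t}{s_{t+1}}>0,\qquad
\tilde f_t(x,u)=\kappa_t(A_tx+B_tu)+\frac{\theta_t}{s_{t+1}}f^\nl_t(s_tx,s_tu).$$
Let $d$ be a positive sequence with $d_t/d_{t+1}=\kappa_t$. Letting $d$ and $s$ act on signals by multiplication, put
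$$\tilde H=d^{-1}Hd,\qquad\tilde\Phi=d^{-1}\Phi d,\qquad
\tilde h(w)_t=(\tilde Hw)_t+\frac{\theta_t}{s_t}h^\nl(sw)_t.$$
Each coefficient of $\tilde H$ and $\tilde\Phi$ involves only finitely many $\kappa_j$.

These maps are local. Indeed, if $\theta_t>0$ and $|j-t|\leq q$, Lemma \ref{lem:cutoff}(c) gives $|s_t/s_j-1|\leq700s_t$ and $s_j/s_t\leq701$. As $f^\nl$ and $h^\nl$ vanish to second order, $\kappa_t-1$ and the two nonlinear terms are $O(s_t)$, with all their derivatives in the signals. This proves continuity where $s_t=0$. Elsewhere, continuity follows from Lemma \ref{lem:cutoff}(b) and the same bounds.

Let $\tilde\Sigma$ be the system given by $\tilde f$. It is linear wherever $\Sigma$ is. A signal $w$ solves its linearization if and only if $dw$ solves the linearization of $\Sigma$. Hence $\tilde\Sigma$ is $T$-controllable, and $(\tilde H,\tilde\Phi)$ satisfies (F1) and (F2) on $W$ for its linearization.

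\emph{Claim 1: Suppose that $S^j\rho\in W$ for $|j|\leq\Lambda$. If $w,w'$ are small trajectories of $\tilde\Sigma$ on $[-\Lambda,\Lambda]$ and $\tilde h(w)_t=\tilde h(w')_t$ for $|t|\leq\Lambda-r$, then $w_0=w'_0$.}

Choose a run in $[-\Lambda,-1]$ and a run in $[1,\Lambda]$. On a run with $\theta\equiv1$, the signals $sw$ and $sw'$ are small trajectories of $\Sigma$, and $\tilde h(w)_t=s_t^{-1}h(sw)_t$ at distance at least $r$ from the ends of the run. On a run with $\theta\equiv0$, the signals $w$ and $w'$ solve the linearization of $\Sigma$, and $\tilde h=H$ at distance at least $r$ from the ends. In both cases, (F2) shows that $w=w'$ on the block formed by the $2r+1$ central times of the run.

Let $\delta$ equal $w-w'$ between the two blocks and $0$ elsewhere. Let $\mathcal L_\rho\delta$ list, for all $t$, the value $(\tilde H\delta)_t$ and the error made by $\delta$ in the linearized equation of $\tilde\Sigma$. By the linear form of (F2), $\mathcal L_\rho$ is injective on signals supported in $[-\Lambda,\Lambda]$. By compactness, $\|\mathcal L_\rho\delta\|\geq a\|\delta\|$, with $a>0$ independent of $\rho$.

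On each window $[t-r,t+r]$, either $\delta=0$ or $\delta=w-w'$. Each entry of $\mathcal L_\rho\delta$ is therefore zero or a difference of nonlinear terms evaluated at $w$ and $w'$. If both signals are bounded by $\varepsilon$, then $\|\mathcal L_\rho\delta\|=O(\varepsilon)\|\delta\|$. For small $\varepsilon$ this forces $\delta=0$, which proves Claim 1.

\emph{Claim 2: There is a sliding map $\tilde F$ such that $(\tilde h,\tilde F)$ satisfies (F1) and (F2) for $\tilde\Sigma$, with window $\tilde r=\Lambda+r$, on the set
$$\Omega=\{\rho:\ S^j\rho\in W\text{ for }|j|\leq\Lambda+3r\}.$$}

Take $\zeta=(\zeta_t)_{|t|\leq\tilde r}$, extended by zero. Let $w[\zeta]$ be the trajectory of $\tilde\Sigma$ on $[-\tilde r-r,\tilde r+r]$ with the same initial state and inputs as $\tilde\Phi\zeta$, and let $\pi(\zeta)=(\tilde h(w[\zeta])_t)_{|t|\leq\tilde r}$. For any $\rho\in X$ and small $y$, solve
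$$\zeta+\pi^\nl(\zeta)=(y_t)_{|t|\leq\tilde r}$$
by the inverse function theorem, and set $\tilde F(y)_0=w[\zeta]_0$. This defines a sliding map.

If $S^j\rho\in W$ for $|j|\leq\tilde r+r$, the linear part of $\pi$ is the identity, so $w[\zeta]$ has output $y$ on $[-\tilde r,\tilde r]$. Now let $\rho\in\Omega$ and $|t|\leq r$. The trajectories built around the times $0$ and $t$ have the same output on $[t-\Lambda,t+\Lambda]$. By Claim 1, $\tilde F(y)_t=w[\zeta]_t$. So $\tilde F(y)$ agrees with $w[\zeta]$ on $[-r,r]$, which gives (F1). Applying Claim 1 to a trajectory $w$ and to the trajectory built from $y=\tilde h(w)$ gives (F2). This proves Claim 2.

\emph{The equivalence.} The integer $\tilde r$ and the neighborhood $\Omega$ of $Y$ do not depend on $\lambda$. Choose a weight $\chi$ equal to $1$ near $Y$ and to $0$ outside $\Omega$. Since $Y$ is invariant, it has a neighborhood $U$ such that $\chi(S^j\rho)=1$ for $\rho\in U$ and $|j|\leq8\tilde r$. Take $\lambda=0$ near $Y$ and $\lambda=1$ outside $U$. By Lemma \ref{lem:cutoff}(a), $\tilde\Sigma$ is linear near $Y$. Set
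$$G(w)=\chi\,\tilde F(h(w))+(1-\chi)w,\qquad G'(w)=\chi\,F(\tilde h(w))+(1-\chi)w.$$

Call $t$ \emph{outer} if $\lambda_j=1$ for $|j-t|\leq4\tilde r$. Within distance $2\tilde r$ of an outer time, $\tilde f=f$ and $\tilde h=h$. By (F2), at an outer time $G$ and $G'$ leave small trajectories of their respective systems unchanged.

Every interval $[t-2\tilde r,t+2\tilde r]$ either consists of outer times or satisfies $\chi\equiv1$. In the first case, the two systems coincide on it and both maps act as the identity. In the second case, $G=\tilde F\circ h$ and $G'=F\circ\tilde h$ on it, and (F1) and (F2) hold there for both pairs. In either case, the image of a small trajectory satisfies the other system's equation at $t$, and the two compositions are the identity at $t$. So $G$ and $G'$ form an equivalence.
\end{proof}

\subsection{Damping the state}

Near a periodic sequence, we need a feedback that stays exactly dead-beat when the parameter is perturbed. We obtain it from a periodic form of Heymann's reduction to a single input \cite{Heymann}.

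\begin{lemma}
\label{lem:feedback}
Let $\Sigma$ be $T$-controllable and let $\rho^*\in X$ be periodic. There are a local matrix function $K$ and an integer $\nu\geq1$ such that $\bar A=A+BK$ satisfies $\bar A_{\nu-1}\cdots\bar A_0=0$ for all $\rho$ near $\rho^*$.
\end{lemma}

\begin{proof}
Let $p$ be the least period of $\rho^*$. Some $B_t$ is nonzero along $\rho^*$. A zero product starting at a positive time gives one starting at time $0$, so we may assume that $B_0\neq0$.

Run the linearization along $\rho^*$ from $x_0=0$. We claim that the inputs can be chosen so that $x_j,x_{j+p},\ldots,x_{j+(n-1)p}$ is a basis for every $j=1,\ldots,p$. Each determinant is a polynomial in the inputs, so it is enough to treat one $j$ at a time.

We can make $x_1\neq0$. A nonzero state can be kept nonzero, since by submersivity either $B_t\neq0$ or $A_t$ is invertible. So we can make $x_j\neq0$. Let $(\hat A,\hat B)$ be the controllable pair that describes $p$ steps from time $j$. Suppose that $x_j,\ldots,x_{j+(k-1)p}$ are independent and span $V\neq\R^n$. If all possible values of $x_{j+kp}$ lay in $V$, then $V$ would contain the image of $\hat B$ and be invariant under $\hat A$, contradicting controllability. The claim follows by induction on $k$.

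Fix such inputs and let $g=u_0$. By independence, there are constant matrices $K^*_t$, with $K^*_{t+p}=K^*_t$, such that $K^*_tx_t=u_t$ for $1\leq t<np$. For $\rho\in X$, put
$$D_t=A_t+B_tK^*_t,\qquad M(\rho)=D_{p-1}\cdots D_0,\qquad b(\rho)=D_{p-1}\cdots D_1B_0g,$$
and consider the single-input system
\begin{equation}
\xi_{k+1}=M(S^{kp}\rho)\,\xi_k+b(S^{kp}\rho)\,v_k.
\label{eq:single}
\end{equation}
At $\rho^*$, the columns of its $n$-step reachability matrix are $x_{np},\ldots,x_p$. This matrix is thus invertible on an open neighborhood $W$ of $\rho^*$. We take $W$ so small that $W,SW,\ldots,S^{p-1}W$ are disjoint.

For $\rho\in W$, a unique input $(v_0,\ldots,v_{n-1})$ steers $\xi_0$ to zero in $n$ steps. Write $v_0=\psi(\rho)\xi_0$. If $S^p\rho\in W$ too, the corresponding input for $\xi_1$ is $(v_1,\ldots,v_{n-1},0)$, by uniqueness. Hence, if $S^{kp}\rho\in W$ for $0\leq k<n$, the feedback $v_k=\psi(S^{kp}\rho)\xi_k$ gives $\xi_n=0$.

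Let $\chi$ be a weight with compact support in $W$, equal to $1$ near $\rho^*$, and set
$$K(\rho)=\chi(\rho)\,g\,\psi(\rho)+\sum_{j=0}^{p-1}\chi(S^{-j}\rho)K^*_j.$$
For $\rho$ near $\rho^*$, the closed loop $\bar A$, sampled at the times $0,p,\ldots,np$, is \eqref{eq:single} with the above feedback. So $\nu=np$ works.
\end{proof}

For a weight $c$, define the \emph{damped system}
$$\Sigma^c:\qquad x_{t+1}=f_t(c_tx_t,u_t).$$
It need not be $T$-controllable. What matters in the next proposition is that the neighborhood $U$ does not depend on $c$.

\begin{proposition}
\label{prop:damp}
Let $\Sigma$ be $T$-controllable, and linear near every sequence of period less than $T$. Then each $\rho^*\in X$ has a neighborhood $U$ with the following property. For every weight $c$, and every weight $\lambda$ that vanishes outside $U$, the systems $\Sigma^c$ and $\Sigma^{c'}$ with $c'=(1-\lambda)c$ are equivalent.
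\end{proposition}

\begin{proof}
Call a time $\tau$ \emph{marked} if $\lambda_\tau\neq0$.

\emph{Case 1: $\rho^*$ has no period less than $T$.} Choose $U$ disjoint from $S^jU$ for $1\leq j<T$. The blocks $[\tau,\tau+T-1]$ that start at marked times are then disjoint. We change the inputs on each block while keeping $x_\tau$ and $x_{\tau+T}$ fixed.

Take $\tau=0$, and let $x_1,\ldots,x_T$ be the states of $\Sigma^c$ obtained from $x_0$ and $u=(u_0,\ldots,u_{T-1})$. Put $\gamma_0=1$ and $\gamma_j=c_1\cdots c_j$. We look for new inputs $v_j=u_j+\gamma_j\delta_j$. Define $e_0=-\lambda_0c_0x_0$ and
$$e_{j+1}=\int_0^1Df_j\big(c_jx_j+a\gamma_je_j,\ u_j+a\gamma_j\delta_j\big)\,da\ \begin{pmatrix}e_j\\ \delta_j\end{pmatrix},\qquad0\leq j<T.$$
Run the system from $x_0$ with inputs $v$ and weights $c'_0,c_1,\ldots,c_{T-1}$. By induction, the first argument of $f_j$ is $c_jx_j+\gamma_je_j$, and the next state is $x_{j+1}+\gamma_je_{j+1}$. It therefore suffices to achieve $e_T=0$.

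At $(x_0,u,\delta)=0$, the derivative of $e_T$ in $\delta$ is $R_T$, whatever the weights are. Put $\delta=R_T^\top\zeta$ with $\zeta\in\R^n$. Since $R_TR_T^\top$ is invertible, the equation $e_T=0$ has a unique small solution $\zeta(\rho,x_0,u)$. This solution is local, and it vanishes when $e_0=0$. The map $(x_0,u)\mapsto(x_0,v)$ thus fixes all points with $x_0=0$. Its derivative at the origin is block triangular with identity diagonal, so it has a local inverse.

Apply this map on every marked block and recompute the intermediate states. Since $c'=c$ at unmarked times, this sends small trajectories of $\Sigma^c$ to trajectories of $\Sigma^{c'}$. The inverse block map undoes it. In both directions, the correction attached to $\tau$ is given by a local map that vanishes when $\lambda_\tau=0$. We may therefore sum the corrections over all $\tau$, marked or not, which shows that both transformations are sliding maps.

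\emph{Case 2: $\rho^*$ has period less than $T$.} Take $K$ and $\nu$ from Lemma \ref{lem:feedback}. Choose $U$ so that, for $\rho\in U$, the product $\bar A_{\nu-1}\cdots\bar A_0$ is zero and $\Sigma$ is linear at $\rho,S\rho,\ldots,S^\nu\rho$. Define operators on sequences by
$$(\mathcal Ax)_{t+1}=c_t\bar A_tx_t,\qquad(\mathcal A'x)_{t+1}=c'_t\bar A_tx_t,\qquad\mathcal D=\mathcal A-\mathcal A'.$$
The operator $\mathcal D$ reads $x$ only at marked times, so $\mathcal A^\nu\mathcal D=(\mathcal A')^\nu\mathcal D=0$. The sliding maps
$$\mathcal J=I-\sum_{j=0}^{\nu-1}(\mathcal A')^j\mathcal D,\qquad\mathcal J'=I+\sum_{j=0}^{\nu-1}\mathcal A^j\mathcal D$$
then satisfy $(I-\mathcal A')\mathcal J=I-\mathcal A$ and $(I-\mathcal A)\mathcal J'=I-\mathcal A'$. Both $I-\mathcal A$ and $I-\mathcal A'$ are injective on finitely supported sequences. So $\mathcal J$ and $\mathcal J'$ are mutually inverse on those sequences, and hence on all sequences, as their windows are finite.

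Set $x'=\mathcal Jx$ and $u'_t=u_t-c_tK_tx_t+c'_tK_tx'_t$. This sliding map has a sliding inverse, and for all $t$,
$$x'_{t+1}-c'_tA_tx'_t-B_tu'_t=x_{t+1}-c_tA_tx_t-B_tu_t.$$
If $t\in[\tau,\tau+\nu]$ for a marked $\tau$, then $f_t^\nl=0$. Otherwise $(x'_t,u'_t,c'_t)=(x_t,u_t,c_t)$. The nonlinear terms agree in both cases, so trajectories correspond to trajectories.
\end{proof}

\subsection{The proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Sigma$ be submersive and flat, and let $\xi\in\R^n$. By submersivity, the linearization has a trajectory $w$ on $[-2r,2r]$ with $x_0=\xi$. Let $y=Hw$ on $[-r,r]$ and $y=0$ elsewhere. By Lemma \ref{lem:basic}(a), $\Phi y$ is a trajectory of the linearization with state $0$ at time $-2r-1$ and state $\xi$ at time $0$. Hence $\Sigma$ is $(2r+1)$-controllable.

Now let $\Sigma$ be $T$-controllable. If it is flat, it is flat near every orbit. Conversely, assume that it is flat near every orbit in the compact set $Z$ of sequences of period less than $T$.

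Each $\rho\in Z$ has a compact neighborhood $C$ in $Z$ such that $\Sigma$ is flat near $C\cup SC\cup\cdots\cup S^{T-1}C$. This union is compact and invariant. Finitely many such sets $Y_1,\ldots,Y_k$ cover $Z$. Apply Proposition \ref{prop:lin} to each in turn. By Lemma \ref{lem:basic}(c), its hypothesis remains valid at every step, and the linearity obtained at earlier steps is preserved. We obtain a $T$-controllable system $\tilde\Sigma$ that is equivalent to $\Sigma$ and linear near $Z$.

Next apply Proposition \ref{prop:damp} to $\tilde\Sigma$. By compactness, there are weights $\lambda^1,\ldots,\lambda^l$, each vanishing outside one of the neighborhoods $U$, such that the sets $\{\lambda^i=1\}$ cover $X$. Then $\prod_i(1-\lambda^i)=0$. Introducing these factors one at a time shows that $\tilde\Sigma$ is equivalent to
$$x_{t+1}=\tilde f_t(0,u_t).$$
The trajectories of this system correspond to their inputs through sliding maps. Composing all the equivalences gives maps $h,F$ for $\Sigma$ that satisfy (F1), and satisfy (F2) for small trajectories on $\Z$. Lemma \ref{lem:basic}(b) extends (F2) to finite trajectories.
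\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
When $P$ is finite, maps $h,F$ given on a periodic orbit extend to $X$ by reading the phase from a finite window. The identities (F1) and (F2) involve finitely many coordinates of $\rho$, so they hold near the orbit. This gives (a). In (b), the condition of the theorem is empty. In (c), Proposition \ref{prop:damp} applies directly to $\Sigma$, and all the maps it produces are linear.
\end{proof}

\section{Generic switching systems}
\label{sec:generic}

We now show that short periods do obstruct flatness, and we determine how short they must be.

\subsection{General result}

Let $P=\{1,\ldots,N\}$ and consider $x_{t+1}=f^{\rho_t}(x_t,u_t)$. Let $\mathcal F$ be the space of tuples $(f^1,\ldots,f^N)$ of smooth maps $\R^{n+m}\to\R^n$ that vanish at the origin, with the topology of $C^\infty$ convergence on compact sets. It is a Baire space. Let $p(X)$ be the smallest period of a periodic sequence in $X$, or $\infty$ if there is none. For an automaton whose edges carry distinct labels, $p(X)$ is the length of a shortest cycle.

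\begin{theorem}
\label{thm:generic}
If $p(X)\geq n/m$, the system is flat for an open dense set of tuples in $\mathcal F$. If $p(X)<n/m$, it is not flat for a residual set of tuples. In that case, no finite-window maps $h,F$ satisfy (F1) on $X$, even without any regularity assumption.
\end{theorem}

In particular, the bound on the periods in Theorem \ref{thm:main} cannot be lowered. To see this, take $m=1$ and $n=T\geq2$, and let $X$ be a single orbit of least period $T-1$. A generic system is then $T$-controllable and not flat.

The negative part compares two counts. A generic system has few transitions inside any finite set of states, whereas a flat system has finite sets with many.

\begin{lemma}
\label{lem:sparse}
The following holds for a residual set of tuples in $\mathcal F$. Let $V\subset\R^n$ be finite, and let $E$ be a finite set of triples $(\sigma,x,u)$ with $(x,u)\neq0$, $x\in V$ and $f^\sigma(x,u)\in V$. Then $(n-m)|E|\leq n|V|$.
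\end{lemma}

\begin{proof}
Fix a finite directed multigraph $(V,E)$ with edges labeled by modes and with $n|E|>n|V|+m|E|$. A \emph{placement} assigns a state $x_v$ to each node and an input $u_e$ to each edge. We require that the triples $(\sigma,x_v,u_e)$, where $e$ has source $v$ and label $\sigma$, be distinct and have $(x_v,u_e)\neq0$. Placements form an open set $\mathcal O\subset\R^{n|V|+m|E|}$. A tuple $f$ \emph{realizes} a placement if $f^\sigma(x_v,u_e)=x_{v'}$ for every edge $e$ from $v$ to $v'$ with label $\sigma$.

The tuples that realize no placement in a given compact subset of $\mathcal O$ form an open set. To show that it is dense, fix $f$, and let $\Pi\subset\mathcal F$ be the space of polynomial tuples of degree at most $|E|$. By Lagrange interpolation, the $n|E|$ equations stating that $f+\pi$ realizes a placement have a surjective derivative in $\pi\in\Pi$. Their solutions in $\mathcal O\times\Pi$ thus form a manifold of dimension less than $\dim\Pi$. Its projection to $\Pi$ has measure zero, so $f+\pi$ realizes no placement for some arbitrarily small $\pi$.

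Intersecting over all multigraphs, and over a compact exhaustion of each $\mathcal O$, proves the lemma.
\end{proof}

We also use the canonical Ramsey theorem.

\begin{theorem}[Erd\H{o}s and Rado \cite{ErRa}]
\label{thm:ER}
Let $\phi$ be any function on the increasing $l$-tuples of natural numbers. There are an infinite set $M\subset\mathbb N$ and a set of positions $I\subset\{1,\ldots,l\}$ such that, for increasing tuples $a,a'$ from $M$, we have $\phi(a)=\phi(a')$ if and only if $a_i=a'_i$ for all $i\in I$.
\end{theorem}

We call $I$ the \emph{index set} of $\phi$. On increasing tuples from the first $\nu$ elements of $M$, the function $\phi$ takes $(1+o(1))\,\nu^{|I|}/|I|!$ values as $\nu\to\infty$. Indeed, it takes at most $\binom{\nu}{|I|}$ values, and any choice of $|I|$ elements whose ranks are at least $l$ apart and at least $l$ from both ends can be completed to a tuple.

\begin{proof}[Proof of Theorem \ref{thm:generic}]
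Suppose first that $p(X)\geq n/m$, and let $T=\lceil n/m\rceil\leq p(X)$. For each word of length $T$, some maximal minor of $R_T$ is a nonzero polynomial in the linear parts of the modes. This is seen by taking every mode to consist of the same $m$ delay chains, each of length at most $T$. Hence $T$-controllability holds on an open dense set, and Corollary \ref{cor:main}(b) applies.

Now let $\rho\in X$ have period $p$ with $pm<n$, and let $f$ be as in Lemma \ref{lem:sparse}. Suppose that $h,F$ satisfy (F1) with window $r$. Fix a strictly increasing sequence of small positive numbers, and identify it with $\mathbb N$. Apply $F$ to signals $y_t=(a_t,0,\ldots,0)$, where the $a_t$ are taken from this sequence and increase on the finite interval under consideration.

Both $x_t$ and $w_t$ are functions of $(a_{t-r},\ldots,a_{t+r})$, and these functions depend only on $t$ modulo $p$. After $2p$ applications of Theorem \ref{thm:ER}, they have index sets $I_t$ and $J_t$ in $[t-r,t+r]$, with $J_{t+p}=J_t+p$. Since $w_t$ determines $x_t$ and $x_{t+1}$, comparing tuples that differ at a single position gives
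$$I_t\cup I_{t+1}\subset J_t.$$
Let $k=\max_t|J_t|$. Then $k\geq1$, because $h$ recovers $a_0$ from $w_{-r},\ldots,w_r$.

There is a time $i$ with $|I_i|<|J_i|=k$. Otherwise, $|J_t|=k$ would imply $J_t=I_t\subset J_{t-1}$, and so $J_{t-1}=J_t$. Repeating this $p$ times would give $J_t=J_t-p$, which is impossible for a nonempty finite set.

Restrict the $a_j$ to the first $\nu$ available values, and put $\alpha=\nu^k/k!$. Let $V_t$ be the set of values of $x_t$ over increasing tuples on $[t-r,t+r]$. Let $E_t$ be the set of values of $(\rho_t,x_t,u_t)$ over increasing tuples on $[t-r,t+r+1]$. Both sets are $p$-periodic in $t$, and every transition in $E_t$ leads from $V_t$ to $V_{t+1}$. With $V=\bigcup_tV_t$ and $E=\bigcup_tE_t$, the count after Theorem \ref{thm:ER} gives
$$|E|\leq(p+o(1))\alpha,\qquad|E_i|=(1+o(1))\alpha,\qquad|V_i|=o(\alpha).$$
The same count shows that all but $o(\alpha)$ states of each $V_t$ are sources of transitions in $E_t$. The sources of $E_i$ lie in $V_i$, so
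$$|V|\leq|E|-|E_i|+o(\alpha).$$
At most $N$ triples have $(x,u)=0$. Lemma \ref{lem:sparse} therefore gives $(n-m)|E|\leq n|V|+O(1)$. Together, these inequalities give
$$n|E_i|\leq m|E|+o(\alpha).$$
Dividing by $\alpha$ and letting $\nu\to\infty$, we obtain $n\leq mp$, a contradiction.
\end{proof}

\subsection{Example: quantized and slowly varying parameters}
\label{sub:example}

We prove the claims of Example \ref{ex:main}. The positive ones follow from Corollary \ref{cor:main}(a) and (c), since in those cases $\mu=0$ along every admissible constant sequence.

Two negative cases remain. In the first, $\mu_t$ is a nonzero constant. In the second, $\mu_t=\rho_t-\rho_{t-1}$ and
$$X=\{\rho\in[0,1]^\Z:\ |\rho_{t+1}-\rho_t|\leq\eta\text{ for all }t\},\qquad\eta>0.$$
Suppose that (F1) holds. Choose increasing tuples $(a_j)$ from a fixed increasing sequence of small positive numbers. Put $y_t=a_{2t+1}$ and, in the second case, $\rho_t=a_{2t}$. In both cases $\mu_0\neq0$. By Theorem \ref{thm:ER}, we may assume that $x_t$ has index set $I+2t$ for some finite set $I$.

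The set $I$ contains an odd index. Otherwise, neither $x_t$ nor $u_t=x^{(2)}_{t+1}$ would depend on $y$, contradicting (F1). Let $j$ be the smallest odd element of $I$, and $j'$ the largest odd element of $I+2$. Changing $a_j$ changes $x_0$ but not $x_1$. Changing $a_{j'}$ changes $x_1$ but not $x_0$. Neither affects $\mu_0$.

Give each of these two entries two values, keeping the tuple increasing. We obtain two distinct states with two distinct common successors. But by \eqref{eq:ex}, the successors $z$ of a state $x$ lie on the line
$$z^{(1)}=x^{(2)}+\mu_0\,x^{(1)}z^{(2)}.$$
Distinct states give distinct lines, and two distinct lines share at most one point. This contradiction proves the claims.

The second case also shows that, when the parameter ranges over a continuum, flatness \emph{near} the short orbits in Theorem \ref{thm:main} cannot be replaced by flatness \emph{on} them.

\section{Conclusion}

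Near an equilibrium whose linearization is controllable in $T$ steps, the existence of a flat output is determined near the admissible sequences of period less than $T$. Linear systems meet no obstruction there. Generic nonlinear switching systems meet one exactly when some period is less than $n/m$.

Three questions remain. First, our windows come from compactness arguments, and we have not estimated their length. Second, our flat outputs are continuous in the parameter. This is no restriction for switching systems, but we do not know whether Theorem \ref{thm:main} holds with smooth dependence on a continuous parameter. Third, the theorem reduces the switching problem to periodic systems, and does not give a test for those systems themselves.

\end{document}
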